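\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}

\title{On the Construction of Graded Complete Extensions:\\
A Short Proof under Exact Constraints on the Grades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Grossi and Modgil's theory of graded acceptability
states that, in a finitary argumentation framework with grades $n \geq m$
and $\ell \geq m$, iterated defense expands any $\ell mn$-admissible set
to the smallest $\ell mn$-complete extension containing it. As Tan, Zhu
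and Zhang have shown, this statement is false without a further
restriction. This paper gives a short proof of the corrected theorem, in
which $n \geq m$, $\ell \geq m$, and the initial set is self-defended and
$n$-conflict-free. The earlier proofs establish conflict-freeness by
induction along the iteration. Here that induction is replaced by two
applications of a two-line lemma. The argument yields the smallest
extension in arbitrary frameworks, and finitariness serves only to show
that $\omega$ iterations reach it. The paper also shows that none of the
constraints on the grades can be relaxed. In particular, the original
statement is valid exactly when $m \leq \ell \leq n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In Dung's theory of abstract argumentation \cite{dung}, a position in a
debate is a set of arguments. The position is admissible if it has no
internal attacks and answers every attack from outside, and it is complete
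if it also includes all the arguments it defends. A basic feature of the
theory is that an admissible position can always be completed: adding the
arguments it defends, over and over, never creates a conflict.

\paragraph{Context: graded complete extensions}
Grossi and Modgil \cite{gm} refine these notions by three positive
integers. The grade $\ell$ is the number of internal attackers that counts
as a conflict, $m$ is the number of unanswered attackers that makes a
defense fail, and $n$ is the number of counter-attackers that it takes to
answer an attacker. Write $D$ for the resulting defense function (see
Section~\ref{sec:prelim} for the definitions). Their main theorem
\cite[Theorem~2]{gm} asserts the following whenever $n \geq m$ and
$\ell \geq m$.
\begin{quote}
(GM)\quad If $X$ is an $\ell mn$-admissible set of a finitary framework,
then $\bigcup_{k<\omega} D^k(X)$ is the smallest $\ell mn$-complete
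extension containing $X$.
\end{quote}
The lemmas on which their proof rests assume that $X$ is
$m$-conflict-free, whereas (GM) only assumes that it is
$\ell$-conflict-free. Tan, Zhu and Zhang \cite{tzz} showed that the
theorem does not always hold. A small example exhibits the problem.

\begin{example}\label{ex:counter}
Take two arguments $a, b$ with attacks $a \to a$, $a \to b$ and $b \to a$,
and let $\ell = 2$ and $m = n = 1$. The set $\{a\}$ attacks both
arguments, so it defends both. It is $211$-admissible, since $a$ has only
one attacker in it. A $211$-complete extension containing $a$ would have
to be $\{a,b\}$, but $a$ has two attackers in that set. So there is no
such extension.
\end{example}

Tan, Zhu and Zhang repair the construction under the constraint
$m \leq \ell \leq n$, for arbitrary frameworks. Like Grossi and Modgil,
they go through a graded form of Dung's fundamental lemma, showing by
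induction that every stage of the iteration is conflict-free.

\paragraph{Paper contribution}
This paper proves the corrected theorem without a fundamental lemma.
\emph{First}, we show that if $n \geq m$ and $\ell \geq m$, then every
self-defended, $n$-conflict-free set $X$ is contained in a smallest
$\ell mn$-complete extension, which in finitary frameworks is
$\bigcup_{k<\omega} D^k(X)$ (Theorem~\ref{thm:main}). The idea is that the
arguments towards which a self-defended set is neutral form a set closed
under defense. Using this once for $X$, and once for the least fixpoint
above $X$, shows that the fixpoint is conflict-free.
\emph{Second}, we show that the correction gives up no valid choice of
grades (Proposition~\ref{prop:sharp}). The statement (GM) follows from
Theorem~\ref{thm:main} when $m \leq \ell \leq n$, and it is false for
every other triple. Theorem~\ref{thm:main} also covers the whole original
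range $n \geq m$, $\ell \geq m$ when $X$ is $m$-conflict-free, as in the
lemmas of \cite{gm}. This includes the graded grounded extension.

\paragraph{Outline of the paper}
Section~\ref{sec:prelim} fixes the definitions.
Section~\ref{sec:main} proves the theorem and then examines its
constraints. Neither section relies on any outside result.
Section~\ref{sec:related} compares the proof with earlier ones and
identifies the ideas it borrows. Section~\ref{sec:conclusions} concludes.

\section{Preliminaries: Graded Acceptability}\label{sec:prelim}

\subsection{Basic Definitions}

The following notions come from \cite{dung} and, in their graded form,
from \cite{gm}. Grades are positive integers.

\begin{definition}[Frameworks]
An \emph{argumentation framework} (AF) is a pair
$\Delta = \langle \A, \to \rangle$ consisting of a nonempty set $\A$ of
arguments and a binary relation $\to$ on it. If $y \to x$, then $y$ is an
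\emph{attacker} of $x$. The AF is \emph{finitary} if each argument has
finitely many attackers.
\end{definition}

\begin{definition}[Graded neutrality and defense]
For $Y \subseteq \A$ and a grade $k$, let
\[
N_k(Y) = \{x \in \A \mid x \text{ has fewer than $k$ attackers in } Y\}.
\]
For grades $m$ and $n$, which we leave out of the notation, let
\[
D(Y) = N_m(N_n(Y)).
\]
\end{definition}

Thus $x \in D(Y)$ when fewer than $m$ attackers of $x$ have fewer than $n$
attackers in $Y$. We write $D^0(Y) = Y$ and $D^{k+1}(Y) = D(D^k(Y))$.

\begin{definition}[Graded extensions]
A set $Y \subseteq \A$ is
\begin{center}
\begin{tabular}{lcl}
\hline
$\ell$-\emph{conflict-free} & iff & $Y \subseteq N_\ell(Y)$ \\
\emph{self-defended} & iff & $Y \subseteq D(Y)$ \\
\emph{closed} & iff & $D(Y) \subseteq Y$ \\
$\ell mn$-\emph{admissible} & iff &
  $Y \subseteq N_\ell(Y)$ and $Y \subseteq D(Y)$ \\
an $\ell mn$-\emph{complete extension} & iff &
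  $Y \subseteq N_\ell(Y)$ and $Y = D(Y)$ \\
\hline
\end{tabular}
\end{center}
The smallest $\ell mn$-complete extension under inclusion, if there is
one, is called $\ell mn$-\emph{grounded}.
\end{definition}

Dung's notions are the case $\ell = m = n = 1$.

\subsection{Properties of Graded Defense and Neutrality}

\begin{fact}\label{fact:basic}
For all $Y, Z \subseteq \A$ and all grades $j, k$:
\begin{align}
Y \subseteq Z &\ \Longrightarrow\ N_k(Z) \subseteq N_k(Y),
  \label{eq:anti}\\
j \leq k &\ \Longrightarrow\ N_j(Y) \subseteq N_k(Y).
  \label{eq:grade}
\end{align}
Moreover, $D$ is monotonic.
\end{fact}
\begin{proof}
An argument has no more attackers in a subset of $Z$ than in $Z$, which
gives \eqref{eq:anti}. A number below $j$ is below $k$, which gives
\eqref{eq:grade}. Monotonicity is \eqref{eq:anti} applied twice.
\end{proof}

\section{Fixpoint Construction for Graded Extensions}\label{sec:main}

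\subsection{Constructing Graded Complete and Grounded Extensions}

We begin by observing that neutrality turns self-defended sets into closed
ones.

\begin{lemma}\label{lem:closed}
If $n \geq m$ and $S$ is self-defended, then $N_n(S)$ is closed.
\end{lemma}
\begin{proof}
Put $T = N_n(S)$. By self-defense and \eqref{eq:grade},
$S \subseteq N_m(T) \subseteq N_n(T)$. Hence, by \eqref{eq:anti} and
\eqref{eq:grade},
$D(T) = N_m(N_n(T)) \subseteq N_m(S) \subseteq N_n(S) = T$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Delta$ be an AF, let $n \geq m$ and $\ell \geq m$, and let
$X \subseteq \A$ satisfy $X \subseteq D(X)$ and $X \subseteq N_n(X)$.
\begin{enumerate}[(i)]
\item There is a smallest $\ell mn$-complete extension $L$ containing $X$.
\item If $\Delta$ is finitary, then $L = \bigcup_{k<\omega} D^k(X)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $L$ be the intersection of all closed sets containing $X$ (one such
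set is $\A$).

\smallskip\noindent
\fbox{Fixpoint} For each closed $Y \supseteq X$ we have
$D(L) \subseteq D(Y) \subseteq Y$, so $D(L) \subseteq L$. By monotonicity
$D(L)$ is then closed, and $X \subseteq D(X) \subseteq D(L)$. Hence also
$L \subseteq D(L)$.

\smallskip\noindent
\fbox{Conflict-freeness} For every self-defended set $S$,
\begin{equation}\label{eq:key}
X \subseteq N_n(S)
\quad\Longrightarrow\quad L \subseteq N_n(S)
\quad\Longrightarrow\quad S \subseteq N_m(N_n(S)) \subseteq N_m(L).
\end{equation}
The first implication holds because $N_n(S)$ is closed
(Lemma~\ref{lem:closed}), and the second by self-defense and
\eqref{eq:anti}. Taking $S = X$ gives
$X \subseteq N_m(L) \subseteq N_n(L)$. We may therefore take $S = L$,
which gives $L \subseteq N_m(L) \subseteq N_\ell(L)$.

So $L$ is $\ell mn$-complete. Any $\ell mn$-complete extension containing
$X$ is closed, and therefore contains $L$. This proves (i).

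\smallskip\noindent
\fbox{Iteration} Since $X \subseteq D(X)$ and $X \subseteq L = D(L)$,
monotonicity shows that the sets $D^k(X)$ increase and that their union
$U$ lies in $L$. To get $L \subseteq U$ it is enough to check that $U$ is
closed. Let $x \in D(U)$, and let $F$ be the set of attackers of attackers
of $x$. Whether $x \in D(Y)$ depends only on $Y \cap F$. As $\Delta$ is
finitary, $F$ is finite, so $U \cap F = D^k(X) \cap F$ for some $k$. Hence
$x \in D^{k+1}(X) \subseteq U$. This proves (ii).
\end{proof}

\begin{corollary}\label{cor:cases}
Conclusions (i) and (ii) of Theorem~\ref{thm:main} hold in each of the
following cases:
\begin{enumerate}[(a)]
\item $m \leq \ell \leq n$ and $X$ is $\ell mn$-admissible;
\item $n \geq m$, $\ell \geq m$ and $X$ is $mmn$-admissible.
\end{enumerate}
In particular, if $n \geq m$ and $\ell \geq m$, then every AF has an
$\ell mn$-grounded extension, which in a finitary AF is
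$\bigcup_{k<\omega} D^k(\emptyset)$.
\end{corollary}
\begin{proof}
In both cases $X \subseteq N_n(X)$ by \eqref{eq:grade}. For the last claim
take $X = \emptyset$.
\end{proof}

Case (a) gives (GM) under the constraint of \cite{tzz}, and for
$\ell = m = n = 1$ it gives the ungraded result \cite[Theorem~1]{gm}.
Case (b) gives (GM) under the hypothesis of \cite[Lemmas~3 and~4]{gm}. The
last claim includes \cite[Corollary~1]{gm}.

\begin{remark}\label{rem:fundamental}
The graded fundamental lemma (\cite[Lemma~3]{gm}, \cite[Lemma~3]{tzz}) is
now a consequence of the theorem. Under the hypotheses of
Theorem~\ref{thm:main}, any $Z$ with $X \subseteq Z \subseteq L$ satisfies
\[
X \subseteq Z \subseteq L \subseteq N_\ell(L) \subseteq N_\ell(Z)
\subseteq N_\ell(X).
\]
The family of these sets $Z$ contains $X$ and is preserved by $D$ and by
nonempty unions. So it contains every finite or transfinite stage of the
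iteration of $D$ from $X$, with unions taken at limit ordinals. A stage at
which the iteration stabilizes is closed, and hence equals $L$.
\end{remark}

\subsection{On the Constraints on the Grades}

We now show that Theorem~\ref{thm:main} covers every choice of grades for
which the construction is valid. To do so we allow the initial set its own
grade $r$ of conflict-freeness.

\begin{proposition}\label{prop:sharp}
For grades $r, \ell, m, n$, the following are equivalent:
\begin{enumerate}[(a)]
\item $r \leq n$, $m \leq n$ and $m \leq \ell$;
\item for every $rmn$-admissible set $X$ of a finitary AF,
$\bigcup_{k<\omega} D^k(X)$ is the smallest $\ell mn$-complete extension
containing $X$;
\item every $rmn$-admissible set of a finite AF is contained in some
$\ell mn$-complete extension.
\end{enumerate}
In particular, taking $r = \ell$, \textup{(GM)} holds if and only if
$m \leq \ell \leq n$.
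\end{proposition}
\begin{proof}
By \eqref{eq:grade} and Theorem~\ref{thm:main}, (a) implies (b), and
clearly (b) implies (c). Suppose that (a) fails. Let $\A$ be the disjoint
union of finite sets $B$, $C$ and $\{w\}$, where $|C| = \ell$ and the size
of $B$ is chosen below. Each member of $B$ attacks each member of
$B \cup C$, itself included. Each member of $C$ attacks $w$. There are no
other attacks.

The set $\A$ is not $\ell$-conflict-free, because $w$ has $\ell$
attackers. A fixpoint of $D$ containing $X$ contains every $D^k(X)$. So to
refute (c) it suffices to find an $rmn$-admissible $X$ with $D^k(X) = \A$
for some $k$. Note that $\emptyset$ is always $rmn$-admissible. Note also
that if $|B| = n$, then $N_n(B) = \{w\}$, and so $D(B) = \A$ because $w$
attacks nothing.

\smallskip\noindent
\fbox{$r > n$} Take $|B| = n$ and $X = B$. Each member of $B$ has $n < r$
attackers and $D(B) = \A$, so $X$ is as required.

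\smallskip\noindent
\fbox{$m > n$} Take $|B| = n$ and $X = \emptyset$. Each member of $B$ has
$n < m$ attackers, so $B \subseteq D(\emptyset)$ and
$D^2(\emptyset) = \A$.

\smallskip\noindent
\fbox{$m > \ell$} Take $B = X = \emptyset$. Each argument has at most
$\ell < m$ attackers, so $D(\emptyset) = \A$.
\end{proof}

\begin{remark}\label{rem:existence}
Outside these constraints, only existence can fail. The steps `Fixpoint'
and `Iteration' in the proof of Theorem~\ref{thm:main} use neither the
constraints nor the conflict-freeness of $X$. So take any grades and any
self-defended $X$, and suppose that some $\ell mn$-complete extension $E$
contains $X$. Then
$L \subseteq E \subseteq N_\ell(E) \subseteq N_\ell(L)$, and both
conclusions of the theorem follow.
\end{remark}

\section{Related Work}\label{sec:related}

\subsection{Earlier Proofs}

Grossi and Modgil \cite{gm} first show that each finite iterate is
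$m$-conflict-free (their Lemma~3). The induction step argues by
contradiction, selecting three successive families of attackers. They then
identify the union of the iterates as a least fixpoint (Fact~5 and the
first half of Lemma~4), and carry conflict-freeness over to that union.

The closest work is that of Tan, Zhu and Zhang \cite{tzz}. The discovery
that (GM) can fail, and its repair for $m \leq \ell \leq n$ in arbitrary
frameworks, are theirs. Their fundamental lemma (Lemma~3) is proved by
transfinite induction, with the successor case again argued by
contradiction. It is preceded by a proof that directed unions preserve
conflict-freeness (Lemma~2) and by a transfinite induction showing that
the stages increase (Observation~1). Their lemma and that of \cite{gm}
concern the same initial sets as Theorem~\ref{thm:main}: if $X$ is
self-defended and $X \subseteq N_n(X)$, then
$X \subseteq N_m(N_n(X)) \subseteq N_m(X)$.

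Schweimeier and Schroeder \cite[Theorem~14]{ss} prove a related ungraded
result. They use one relation for attacks and a subrelation of it for
counter-attacks, and show that the least fixpoint of the resulting defense
function is conflict-free. That proof also proceeds by transfinite
induction.

\subsection{Sources of the Argument}

The step `Fixpoint' is the usual proof of the Knaster--Tarski theorem
\cite{tarski}. The step `Iteration' is the usual continuity argument for
finitary frameworks (cf.\ \cite[Lemma~28]{dung}). The factorization of $D$
and Fact~\ref{fact:basic} are in \cite{gm}. So is a variant of
Lemma~\ref{lem:closed}, with $N_n \circ N_m$ in place of $D$. It appears
inside the proof of their Lemma~4, where it shows that the sequence
approximating a greatest fixpoint decreases.

Studying an antitonic operator through the fixpoints of its square is
familiar from Van Gelder's alternating fixpoint \cite{vg}. In ungraded
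argumentation, Amgoud and Cayrol \cite[Proposition~5]{ac} record that
neutrality sends the least fixpoint of defense to the greatest one. This
yields conflict-freeness directly when $m = n = 1$ and $X = \emptyset$.
What the present proof adds is the double use of \eqref{eq:key}, which
deals with two different grades and a nonempty initial set at once.

\subsection{Discussion}

The proof of Theorem~\ref{thm:main}(i) involves no induction, no ordinals
and no reasoning about individual arguments. It also needs no result on
unions of conflict-free sets. All it uses is $D = N_m \circ N_n$ together
with \eqref{eq:anti} and \eqref{eq:grade}.

Part (i) therefore holds, with the same proof, for the weighted defense
suggested in the concluding section of \cite{gm}. There, attacks carry
positive real weights, and $N_t(Y)$ is the set of arguments whose attacks
from $Y$ have total weight below a threshold $t > 0$. This setting shows
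that a step of the earlier proofs has really been removed, for increasing
unions no longer preserve conflict-freeness. Indeed, suppose that the only
attacks are $y_i \to x$, of weight $2^{-i}$, for $i \geq 1$. Each set
$\{x, y_1, \ldots, y_k\}$ is $1$-conflict-free, but their union is not.

\section{Conclusions and Future Work}\label{sec:conclusions}

\paragraph{Summary}
For $n \geq m$ and $\ell \geq m$, a self-defended and $n$-conflict-free
set lies in a smallest $\ell mn$-complete extension, which iterated
defense reaches within $\omega$ steps in finitary frameworks. The
conflict-freeness of that extension follows from two applications of
Lemma~\ref{lem:closed}. This proves Grossi and Modgil's statement for
$m \leq \ell \leq n$, and for all other grades the statement has a finite
counterexample.

\paragraph{Future work}
When $\ell > n \geq m$, Remark~\ref{rem:existence} reduces (GM) to the
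existence of some $\ell mn$-complete extension above the initial set. It
would be useful to characterize, in terms of the attack graph, the
frameworks in which every $\ell mn$-admissible set has one. The results on
well-founded frameworks in \cite{tzz} offer a starting point.

\end{document}
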